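# An exact criterion for almost sure convergence of Robbins–Monro processes with dominated integrable errors and a unimodal drift bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Robbins–Monro processes in Hilbert space whose errors, divided by a scale $\sigma(|x_n|)$ of at most linear growth, are conditionally centered and dominated by an integrable variable $Z$. We assume that the gains satisfy $\sum E\min(a_n^2Z^2,1)<\infty$, that the drift obeys a growth condition, and that the scaled inward drift has a unimodal lower bound. All such processes converge almost surely if and only if one scalar deterministic recursion is stable. For gains $1/n$ and a fixed drift bound that is $o(\sigma)$, an integral test then decides which concave functions $\varphi$ allow the $L\log L$ hypothesis of Goodsell and Hanson to be weakened to $EZ\varphi(\log^+Z)<\infty$.

*Key words and phrases.* Stochastic approximation, Robbins–Monro process, truncated means, integral test.

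## 1. Introduction

The procedure of Robbins and Monro [13] looks for the root of a regression function $m$, here placed at zero, by the iteration

$$x_{n+1}=x_n-a_n\,(m(x_n)+\xi_n),\tag{1}$$

where $\xi_n$ is an error of observation. Goodsell and Hanson [5, Theorem 1] proved almost sure convergence on the line for gains of order at most $1/n$ and errors dominated by $(1+|x_n|)Z$. They required either $EZ\log^+Z<\infty$, or $EZ<\infty$ together with a balance condition under which the truncated means of the errors never outweigh the regression function. They also pointed out that a first moment is not enough by itself.

The purpose of this paper is to find the boundary between convergence and failure. The truncated means act as a deterministic force opposing the drift. We show that the outcome is decided by a deterministic recursion, provided the truncated errors are square summable and the lower bound on the scaled drift is unimodal. The criterion remains exact in critical cases.

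For an illustration take $a_n=1/n$, errors of scale $(1+|x|)^s$ with $0\le s\le1$, and a drift bound of order $|x|^q$ at infinity, with $q<s$. Then the moment

$$EZ(\log^+Z)^{(s-q)/(1-q)}<\infty$$

is sufficient, and no smaller power of the logarithm is. For instance, (1) with $m(x)=x/(1+x^2)$ and i.i.d. centered errors converges when $E|\xi_1|(\log^+|\xi_1|)^{1/2}<\infty$, and the exponent $1/2$ cannot be lowered.

The model and the results are in Section 2. Section 3 discusses the hypotheses and earlier work, Section 4 contains the proofs, and Section 5 deals with sharpness.

## 2. The model and the results

Let $H$ be a real separable Hilbert space with norm $|\cdot|$, let $(\mathcal F_n)$ be a filtration, and write $E_n=E(\cdot\mid\mathcal F_n)$. The letter $C$ stands for constants that may change from line to line. We consider

$$x_{n+1}=x_n-a_n(m_n+\xi_n),\tag{2}$$

where $x_1$ is $\mathcal F_1$-measurable, $m_n$ is $\mathcal F_n$-measurable and $\xi_n$ is $\mathcal F_{n+1}$-measurable. The gains are constants with

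$$a_n>0,\qquad \sum a_n^2<\infty.\tag{3}$$

The scale $\sigma$ is a nondecreasing function on $[0,\infty)$ with $\sigma(0)=1$ and Lipschitz constant at most one. Thus $1\le\sigma(r)\le1+r$, and

$$\Lambda(x)=\int_0^x\frac{dt}{\sigma(|t|)}$$

is an increasing bijection of $\mathbb R$, concave on $[0,\infty)$. Put

$$\sigma_n=\sigma(|x_n|),\qquad \eta_n=a_n\xi_n/\sigma_n,\qquad \nu_n=x_n/|x_n|,$$

with $\nu_n=0$ if $x_n=0$. Throughout we assume (3) and

$$|m_n|\le C(1+|x_n|),\qquad |m_n-\langle m_n,\nu_n\rangle\nu_n|^2\le C\sigma_n(1+|x_n|).\tag{4}$$

The second inequality follows from the first if $H=\mathbb R$ or if $\sigma(r)=1+r$.

The letter $Z$ always denotes a nonnegative variable with $0<EZ<\infty$. The errors are *dominated* if

$$E_n\eta_n=0,\qquad P(|\xi_n|>t\sigma_n\mid\mathcal F_n)\le P(Z>t)\quad(t\ge0).\tag{5}$$

The gains and $Z$ are linked by the condition

$$\sum E\min(a_n^2Z^2,1)<\infty.\tag{6}$$

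Define

$$T(z)=E[Z;Z>z],\qquad \beta_n=a_nT(1/a_n),\qquad A(z)=\sum_{n:\,a_nz>1}a_n .$$

In [5] the gains satisfy

$$\#\{n:a_n\ge a\}\le C/a\quad(a>0).\tag{7}$$

This implies (3) and (6), because $\sum_n\min(a_n^2z^2,1)=\int_0^1\#\{n:a_n\ge\sqrt t/z\}\,dt\le Cz$. It also gives

$$A(z)=\int_0^\infty\#\{n:a_n>\max(t,1/z)\}\,dt\le C(1+\log^+z).$$

For $a_n=1/n$ we have $A(z)=\log^+z+O(1)$.

Let $0<\ell<\ell'$. A function on $[0,\infty)$ is *unimodal with plateau* $[\ell,\ell']$ if it is nondecreasing on $[0,\ell']$ and nonincreasing on $[\ell,\infty)$. Let $g_n$ be uniformly bounded, nonnegative, unimodal functions with a common plateau. A process is *admissible* if it satisfies (4), (5) and, for all $n$ beyond some fixed index,

$$\langle\nu_n,m_n\rangle\ge\sigma_n\,g_n(\Lambda(|x_n|))\quad\text{when }x_n\ne0.\tag{8}$$

We say that *convergence is assured* if every admissible process tends to zero almost surely.

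A *profile* is a sequence of real unimodal functions $f_n$ with a common plateau and with $\sup_u|f_n(u)|\to0$. It is *stable* if every solution of

$$u_{n+1}=(u_n-f_n(u_n))^+,\qquad n\ge N,\tag{9}$$

tends to zero, whatever $N$ and $u_N\ge0$ may be.

**THEOREM 1.** *Assume (6). Convergence is assured if and only if the profile $f_n=a_ng_n-\beta_n$ is stable.*

The process that proves necessity is real valued, and its scaled errors are i.i.d. from some index on. For such errors there is also a criterion for each individual distribution. Consider

$$x_{n+1}=x_n-a_n\big(m(x_n)+\sigma(|x_n|)\zeta_n\big)\tag{10}$$

on $\mathbb R$, where the $\zeta_n$ are independent copies of a variable $\zeta$ with mean zero. Put

$$b_n=a_nE[\zeta;|\zeta|>1/a_n].$$

**THEOREM 2.** *Assume $\sum a_n=\infty$, and (6) with $Z=|\zeta|$. Let $m$ be Borel and locally bounded, with $\inf_{r\le|x|\le R}m(x)\operatorname{sgn}x>0$ for $0<r<R<\infty$. Suppose that the functions $g_\pm$ defined by $g_\pm(\Lambda(r))=\pm m(\pm r)/\sigma(r)$ are nonincreasing for large arguments. Then (10) tends to zero almost surely for every constant $x_1$ if and only if neither of the recursions*

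$$u_{n+1}=u_n+b_n-a_ng_+(u_n),\qquad u_{n+1}=u_n-b_n-a_ng_-(u_n)\tag{11}$$

*has a solution, defined for large $n$, that tends to $+\infty$.*

In the next two statements $g_n=g$ does not depend on $n$ and is positive on $(0,\infty)$. With $\mu(r)=\sigma(r)g(\Lambda(r))$, condition (8) reads $\langle\nu_n,m_n\rangle\ge\mu(|x_n|)$. Let

$$\tau(r)=\int_1^r\frac{dv}{\mu(v)}$$

be the time that the flow $\dot r=-\mu(r)$ takes to go from $r$ to $1$. Let $\varphi$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and right derivative $\varphi'$.

**THEOREM 3.** *Assume $\sum a_n=\infty$, and consider the integral*

$$\int_2^\infty\frac{\varphi'(\tau(r))}{\sigma(r)}\,dr.\tag{12}$$

(i) *If (12) diverges, convergence is assured whenever (6) holds and $EZ\varphi(A(Z))<\infty$. Under (7) it is enough that $EZ\varphi(\log^+Z)<\infty$.*

(ii) *Suppose that (12) converges, that $\mu(r)/\sigma(r)\to0$ as $r\to\infty$, and that the gains decrease strictly and satisfy (7). Then there is a centered $\zeta$ with $E|\zeta|\varphi(A(|\zeta|))<\infty$ for which (10), with $m(x)=\mu(|x|)\operatorname{sgn}x$ and $x_1$ large, fails with positive probability to tend to zero.*

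The choice $\varphi(t)=t$ always makes (12) diverge, and gives the $L\log L$ condition.

**COROLLARY 1.** *Let $a_n=1/n$ and $\sigma(r)=(1+r)^s$ with $0\le s\le1$. Suppose that $\mu(r)\sim\kappa r^q$ as $r\to\infty$, where $\kappa>0$ and $q<s$. Put $\alpha=(s-q)/(1-q)$.*

(i) *For $0<\lambda\le1$, convergence is assured for all $Z$ with $EZ(\log^+Z)^\lambda<\infty$ if and only if $\lambda\ge\alpha$.*

(ii) *Let $s<1$ and $c_*=(s-q)^{-\alpha}\big(\kappa/(1-\alpha)\big)^{1-\alpha}$. Convergence is assured if $\limsup_{z\to\infty}(\log z)^\alpha T(z)<c_*$. It is not assured if the corresponding lower limit exceeds $c_*$.*

(iii) *Let $s=1$. Convergence is assured if and only if*

$$\sum_n\frac1n\exp\big\{-(1-q)\,E[Z\log^+\min(Z,n)]\big\}=\infty.\tag{13}$$

All our sufficiency statements come from the following theorem, which requires no moments. Define the truncated inward drift

$$d_n=\big\langle\nu_n,\ a_nm_n/\sigma_n+E_n[\eta_n;|\eta_n|\le1]\big\rangle .$$

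**THEOREM 4.** *Let $U_n=\Lambda(|x_n|)$. Suppose that almost surely*

$$\sum E_n\min(|\eta_n|^2,1)<\infty\tag{14}$$

*and, for some stable profile $(f_n)$,*

$$\sum I(U_n\ge\delta)\,\big(f_n(U_n)-d_n\big)^+<\infty\quad\text{for every }\delta>0.\tag{15}$$

*Then $U_n\to0$ almost surely. If $H=\mathbb R$, the same is true with $U_n=\Lambda(x_n^+)$ or $U_n=\Lambda(x_n^-)$.*

To recover the theorem of [5], take $H=\mathbb R$, $\sigma(r)=1+r$ and $m_n=M_n(x_n)$, with $|M_n(x)|\le C(1+|x|)$. The drift conditions used there say that for all $0<r<R<\infty$,

$$xM_n(x)\ge0\ \text{ on }\{|x|\ge r\}\text{ for all large }n,\tag{16a}$$

$$\sum a_n\inf_{[r,R]}M_n=\sum a_n\inf_{[-R,-r]}(-M_n)=\infty.\tag{16b}$$

The balance condition says that for each $r>0$ there are $D$, $N$ and $\varepsilon\in(0,1)$ such that

$$\sup_{t\ge D}\big|E_n[\xi_n;|\xi_n|\le t/a_n]\big|\le(1-\varepsilon)|m_n|\quad\text{if }n\ge N,\ |x_n|\ge r,\tag{17}$$

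the expectations being computed from a regular conditional distribution.

**COROLLARY 2.** *Assume $\sum a_n=\infty$, and consider the real processes just described that satisfy (5) and (16).*

(i) *All of them tend to zero almost surely if and only if*

$$\sum E\min(a_n^2Z^2,a_nZ)<\infty.\tag{18}$$

(ii) *Under (6), each one that satisfies (17) tends to zero almost surely.*

Condition (18) is equivalent to (6) together with $\sum\beta_n=EZA(Z)<\infty$. It therefore follows from (7) and $EZ\log^+Z<\infty$. Hence Corollary 2 contains both cases of [5, Theorem 1].

## 3. Discussion of the assumptions and comparison with earlier work

Blum [2] proved almost sure convergence for errors of bounded variance, asking that $|m|$ be bounded below only on compact sets that exclude the root. Gladyshev [4] and Robbins and Siegmund [14] let the standard deviation grow linearly, and Krasulina [9] treated moments of order $p\in(1,2]$. For first moments combined with a drift as weak as Blum's, the closest result known to us is that of Goodsell and Hanson.

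Their balance condition is very restrictive when the drift is weak. Suppose that $m(x)/\sigma(x)\to0$ as $x\to\infty$ in (10). Taking $n=N$ and $t=za_N\sigma(x)$ in (17) and letting $x\to\infty$ shows that (17) can hold at all states only if $E[\zeta;|\zeta|\le z]=0$ for all large $z$. Apart from this case, [5] needs $L\log L$ for such $m$. Theorem 1 allows the truncated means to exceed the drift on an unbounded set at every step.

Later work has mostly sought conditions on the errors alone. Li [11] gave a necessary and sufficient condition of this kind under his hypotheses on $m$. For i.i.d. centered errors and $a_n=n^{-1/p}$ it reduces to $E|\xi_1|^p<\infty$. Theorem 3 shows that for $p=1$ this cannot extend to all of Blum's regression functions, since the moment required depends on $m$.

Karandikar, Rao and Vidyasagar [8] cover integrable i.i.d. errors with a linearly growing multiplier, under a contraction condition. Nguyen, Nguyen, Nguyen and Maguluri [12] treat conditional moments of order $p>1$ with $\sum a_n^p<\infty$, under a quadratic Lyapunov condition. In both papers the restoring force is of order $|x|$, so the competition studied here does not arise. They admit other norms or Lyapunov functions, and [12] admits gains that violate (3), so our results do not contain theirs.

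Unimodality is required of the lower bound in (8), and not of the drift itself. It arises naturally when (16b) is made quantitative, because an infimum over the interval $[\min(u,1),\max(u,2)]$ is a unimodal function of $u$. In the proofs it lets us absorb a convergent error series by translating a solution of (9). This is why no constant is lost in critical cases.

Several of our tools are borrowed. Truncation at level $1/a_n$ and the use of one heavy tail in counterexamples come from [5], and (7) goes back to Jamison, Orey and Pruitt [7]. Pathwise comparison with a deterministic system is in the tradition of Derman and Sacks [3] and Kushner and Clark [10]. The map $\Lambda$ is the usual Lamperti change of scale. Appleby and Cheng [1] studied scalar differential equations with a weak restoring force and a fading perturbation. They found the alternative between convergence and escape, and a critical rate of decay for the perturbation. Lemma 4 and the deterministic comparisons behind Theorem 3(ii) and Corollary 1(ii) are discrete relatives of their results.

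## 4. Proofs

We first analyze stability. For a profile with plateau $[\ell,\ell']$, consider the conditions

$$\liminf_{n\to\infty}\ \inf_{k\ge n}\sum_{j=n}^kf_j(v)\ge0\quad\text{for }0<v\le\ell,\tag{19a}$$

$$\sum f_n(v)=+\infty\quad\text{for }0<v\le\ell,\tag{19b}$$

$$\text{no solution of (9) stays in }[\ell,\infty)\text{ forever}.\tag{19c}$$

**LEMMA 1.** *Assume (19), and let $U_n\ge0$ be numbers. Suppose that for each $\delta>0$ there is a convergent series $\sum e_n$ such that, for all large $n$,*

$$U_{n+1}\le\begin{cases}U_n-f_n(U_n)+e_n&\text{if }U_n\ge\delta,\\ 2\delta&\text{if }U_n<\delta.\end{cases}\tag{20}$$

*Then $U_n\to0$.*

PROOF. Fix $0<\delta<\min(\ell,\ell'-\ell)/4$. Choose $N$ such that for $k\ge n\ge N$ we have (20), $|\sum_{j=n}^ke_j|\le\delta$ and $\sum_{j=n}^kf_j(\delta)\ge-\delta$.

Suppose that $U_n\ge\ell$ for all $n\ge N$. Put $W_n=U_n+\delta+\sum_{j\ge n}e_j$. Then $W_n\ge U_n\ge\ell$, so

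$$W_{n+1}\le W_n-f_n(U_n)\le W_n-f_n(W_n).$$

The map $u\mapsto u-f_n(u)$ increases on $[\ell,\infty)$. By induction, the solution of (9) with $u_N=W_N$ satisfies $u_n\ge W_n\ge\ell$, contrary to (19c). Hence $U_{n_0}<\ell$ for some $n_0\ge N$.

If $n\ge N$ and $U_n,\dots,U_k$ lie in $[\delta,\ell']$, then

$$U_{k+1}\le U_n-\sum_{j=n}^kf_j(\delta)+\delta\le U_n+2\delta.\tag{21}$$

Since $\ell+2\delta<\ell'$, the sequence cannot exceed $\ell'$ after time $n_0$ before it falls below $\delta$. By (21) and (19b) it does fall below $\delta$. Each later excursion into $[\delta,\infty)$ begins at a value at most $2\delta$, and by (21) it stays at or below $4\delta<\ell'$. Thus $\limsup U_n\le4\delta$. ∎

**LEMMA 2.** *Suppose that (19) fails. Then there are $N_0$, $\varepsilon>0$ and numbers $w_N$, $N\ge N_0$, with the following property. Let $N\ge N_0$, and let real numbers $V_n$ satisfy $V_N\ge w_N$ and*

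$$V_{n+1}\ge V_n-f_n(V_n^+)+e_n\qquad(n\ge N),\tag{22}$$

*where $\sum e_n$ converges and $|\sum_{j=n}^ke_j|\le\varepsilon$ for $k\ge n\ge N$. Then $V_n$ does not tend to zero.*

PROOF. Suppose first that (19a) fails at $v$. If $V_n\to0$, then for large $n$ and all $k\ge n$,

$$\sum_{j=n}^kf_j(v)\ge\sum_{j=n}^kf_j(V_j^+)\ge V_n-V_{k+1}+\sum_{j=n}^ke_j.$$

The right side tends to zero uniformly in $k$, which is a contradiction. So any choice of the constants will do.

Suppose next that (19a) holds and (19b) fails at $v$. By (19a), the partial sums of $\sum f_n(v)$ have a limit in $(-\infty,\infty]$, and so the series converges. Choose $N_0$ such that $\sup_u|f_n(u)|\le v/8$ and $|\sum_{j=n}^kf_j(v)|\le v/8$ for $k\ge n\ge N_0$. Take $w_N=v$ and $\varepsilon=v/4$. Given $k\ge N$, let $n\le k$ be the last index with $V_n\ge v$. Then

$$V_{k+1}\ge v-f_n(V_n)-\sum_{j=n+1}^kf_j(v)-\varepsilon\ge v/2 .$$

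Finally, suppose that a solution of (9) has $u_n\ge\ell$ for all $n\ge N_0$. Take $w_N=u_N+1$ and $\varepsilon=1$. Whenever $V_n\ge u_n$ we have $f_n(V_n)\le f_n(u_n)$. Induction therefore gives

$$V_n\ge u_n+1+\sum_{j=N}^{n-1}e_j\ge u_n\ge\ell.\qquad∎$$

Solutions of (9) satisfy (22), and for large $n$ also (20), with $e_n=0$. The two lemmas therefore show that **a profile is stable if and only if (19) holds**.

PROOF OF THEOREM 4. We use two standard facts (see [6, Chapter 2]). A series of uniformly bounded nonnegative adapted terms converges almost surely on the set where their conditional means are summable. A series of bounded martingale differences converges almost surely on the set where their conditional variances are summable.

Put $\bar\eta_n=\eta_nI(|\eta_n|\le1)$ and $z_n=\langle\nu_n,\bar\eta_n-E_n\bar\eta_n\rangle$. By (14), almost surely $\sum|\eta_n|^2<\infty$, $\eta_n=\bar\eta_n$ for large $n$, and $\sum z_n$ converges. Fix a sample point at which these statements and (15) hold. Fix $\delta>0$ and put $r=\Lambda^{-1}(\delta)$. We verify (20).

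By (4),

$$|x_{n+1}-x_n|\le\varepsilon_n(1+|x_n|),\qquad \varepsilon_n=Ca_n+|\eta_n|\to0.$$

So $|x_n|<r$ implies $|x_{n+1}|\le r+\varepsilon_n(1+r)$. On the line, $x_n<r$ implies $x_{n+1}\le r+\varepsilon_n(1+r)$ once $\varepsilon_n\le1$, because $x+\varepsilon_n(1+|x|)$ is then nondecreasing in $x$. The same applies to $-x_n$. This gives the second line of (20) for each definition of $U_n$.

Now let $U_n\ge\delta$, so that $|x_n|\ge r$ and $U_n=\Lambda(|x_n|)$. Write $x_{n+1}-x_n=p_n\nu_n+k_n$ with $k_n\perp\nu_n$. For large $n$ we have $|p_n|\le|x_n|/2$, and hence

$$|x_{n+1}|=\big((|x_n|+p_n)^2+|k_n|^2\big)^{1/2}\le|x_n|+p_n+|k_n|^2/|x_n|.$$

By (4), $|k_n|^2\le C\sigma_n(1+|x_n|)(a_n^2+|\eta_n|^2)$. Also $p_n/\sigma_n=-d_n-z_n$ for large $n$. The concavity of $\Lambda$ now gives

$$U_{n+1}\le\Lambda(|x_{n+1}|)\le U_n-d_n-z_n+C(1+1/r)(a_n^2+|\eta_n|^2).$$

Thus the first line of (20) holds with

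$$e_n=-z_n+C(1+1/r)(a_n^2+|\eta_n|^2)+I(U_n\ge\delta)\big(f_n(U_n)-d_n\big)^+.$$

The series $\sum e_n$ converges, so Lemma 1 applies. ∎

The next lemma supplies the converse statements.

**LEMMA 3.** *Let $\zeta_n$ and $b_n$ be as in (10), and assume (6) for $|\zeta|$. Let $M_n$ be Borel functions on $\mathbb R$ with*

$$|M_n(x)|\le K\sigma(|x|),\qquad M_n(x)\le\sigma(|x|)\,g_n(\Lambda(x^+)).$$

*Suppose that the profile $f_n=a_ng_n-b_n$ is not stable. Then there are $N$, $R$ and an event $G$ of positive probability, determined by $\zeta_N,\zeta_{N+1},\dots$, such that on $G$ no sequence with*

$$x_N\ge R,\qquad x_{n+1}=x_n-a_n\big(M_n(x_n)+\sigma(|x_n|)\zeta_n\big)\quad(n\ge N)$$

*tends to zero.*

PROOF. The variables $a_n\zeta_nI(a_n|\zeta_n|\le1)$ have means $-b_n$ and summable variances, and almost surely they equal $a_n\zeta_n$ for large $n$. Hence $\sum(a_n\zeta_n+b_n)$ converges almost surely. With $\chi_n=a_n(K+|\zeta_n|)$, (3) and (6) also give $\sum\chi_n^2<\infty$ almost surely.

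Take $N_0$, $\varepsilon$ and $w_N$ from Lemma 2. Let $G$ be the event that the first series converges and

$$\sup_{k\ge n\ge N}\Big|\sum_{j=n}^k(a_j\zeta_j+b_j)\Big|\le\frac\varepsilon2,\qquad\sum_{n\ge N}\chi_n^2\le\min\Big(\frac\varepsilon2,\frac14\Big).$$

Choose $N\ge N_0$ such that $P(G)>0$, and put $R=\Lambda^{-1}(w_N)$.

For real $x$ and $|h|\le1/2$,

$$\Lambda\big(x+h\sigma(|x|)\big)-\Lambda(x)=\int_0^h\frac{\sigma(|x|)}{\sigma(|x+t\sigma(|x|)|)}\,dt\ge h-h^2,$$

since by the Lipschitz property the integrand differs from $1$ by at most $2|t|$. On $G$ we apply this with $h=(x_{n+1}-x_n)/\sigma_n$ and put $V_n=\Lambda(x_n)$. We have $|h|\le\chi_n\le1/2$ and

$$h\ge-f_n(V_n^+)-(a_n\zeta_n+b_n).$$

So (22) holds with $e_n=-(a_n\zeta_n+b_n)-\chi_n^2$, and Lemma 2 applies. ∎

PROOF OF THEOREM 1. For an admissible process, (5) and (6) imply (14). Since $tI(t>1)$ is nondecreasing in $t$, (5) also gives

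$$\big|E_n[\eta_n;|\eta_n|\le1]\big|=\big|E_n[\eta_n;|\eta_n|>1]\big|\le\beta_n.\tag{23}$$

By (8), $d_n\ge a_ng_n(\Lambda(|x_n|))-\beta_n$ for large $n$ whenever $x_n\ne0$. Sufficiency now follows from Theorem 4.

For necessity, choose $z_0$ with $T(z_0)\le EZ/2$ and put

$$\zeta=ZI(Z>z_0)-\frac{T(z_0)}{EZ-T(z_0)}\,ZI(Z\le z_0).\tag{24}$$

Then $E\zeta=0$, $|\zeta|\le Z$, and $b_n=\beta_n$ for large $n$. Changing finitely many terms of a profile does not affect its stability. So if $a_ng_n-\beta_n$ is not stable, Lemma 3 applies to

$$M_n(x)=\sigma(|x|)\,g_n(\Lambda(|x|))\operatorname{sgn}x .$$

Start at $x_1=R$, set $m_n=\xi_n=0$ for $n<N$, and from then on follow the recursion of Lemma 3. This process is admissible, and on $G$ it does not tend to zero. ∎

**LEMMA 4.** *Let $g$ be bounded, nonnegative, unimodal, and positive on $(0,\infty)$. Let $\sum a_n=\infty$, and let $c_n=o(a_n)$ be real numbers. The following are equivalent:*

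(i) *the profile $f_n=a_ng-c_n$ is not stable;*

(ii) *some solution of (9) tends to $\infty$;*

(iii) *some sequence $v_n\to\infty$ satisfies $v_{n+1}\le v_n+c_n-a_ng(v_n)$ for large $n$.*

PROOF. Conditions (19a) and (19b) hold, so under (i) some solution stays in $[\ell,\infty)$. Given $R>\ell$, we have $f_n\ge a_ng(R)/2$ on $[\ell,R]$ for large $n$. If the solution were in $[\ell,R]$ at such a time, it would decrease until it left $[\ell,\infty)$. This proves (ii).

Clearly (ii) implies (iii). Under (iii), start a solution at $u_N=v_N$ with $N$ large. Since $u-f_n(u)$ increases on $[\ell,\infty)$, we get $u_n\ge v_n$ for all $n\ge N$, and (i) follows. ∎

The lemma applies to $c_n=\beta_n$ and to $c_n=\pm b_n$, because $Z$ and $\zeta$ are integrable.

PROOF OF THEOREM 2. Replacing $x_n$, $m(x)$, $\zeta$ by $-x_n$, $-m(-x)$, $-\zeta$ interchanges the two recursions in (11), so we consider only the first. Choose $\ell>0$ such that $g_+$ is nonincreasing on $[\ell,\infty)$. The hypotheses imply that $K=\sup_x|m(x)|/\sigma(|x|)$ is finite.

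Suppose that no solution tends to $\infty$. Put $g(0)=0$ and

$$g(u)=\inf\{g_+(v):\min(u,\ell)\le v\le\max(u,\ell+1)\}\qquad(u>0).$$

This function is unimodal, satisfies $0<g\le g_+$ on $(0,\infty)$, and equals $g_+$ on $[\ell+1,\infty)$. By Lemma 4 the profile $a_ng-b_n$ is stable. When $x_n>0$ we have $d_n=a_ng_+(\Lambda(x_n))-b_n$. Theorem 4 gives $x_n^+\to0$ almost surely.

Suppose instead that some solution tends to $\infty$. Let $g$ equal $K$ on $[0,\ell]$ and $g_+$ on $(\ell,\infty)$. The profile $a_ng-b_n$ is not stable, and Lemma 3 with $M_n=m$ provides $N$, $R$ and $G$.

Since $b_n=o(a_n)$, a solution can tend to $\infty$ only if $g_+(u)\to0$. Hence $m(x)=o(x)$ as $x\to\infty$. It follows that $x_{n+1}\ge x_n/2$ whenever $\zeta_n\le0$ and $x_n$ exceeds a fixed constant. For all large $x_1$ we therefore have $x_N\ge R$ on $\{\zeta_1\le0,\dots,\zeta_{N-1}\le0\}$. This event has positive probability and is independent of $G$. ∎

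PROOF OF THEOREM 3. Put

$$\theta(u)=\tau(\Lambda^{-1}(u))=\int_{\Lambda(1)}^u\frac{dv}{g(v)}.$$

This maps $[\Lambda(1),\infty)$ increasingly onto $[0,\infty)$. Let $\rho$ be its inverse. By changes of variable, (12) converges or diverges together with each of

$$\int^\infty\varphi'(\theta(u))\,du,\qquad\int^\infty\varphi'(t)\,g(\rho(t))\,dt.\tag{25}$$

(i) Suppose that convergence is not assured. By Theorem 1 and Lemma 4 there is a sequence with

$$u_{n+1}=u_n+\beta_n-a_ng(u_n),\qquad u_n\ge\max(\ell,\Lambda(1))\qquad(n\ge N).$$

Put $t_n=\sum_{j=N}^{n-1}a_j$, $Y(t)=E[Z\min(t,A(Z))]$ and $L_n=u_N+Y(t_n)$. We have

$$\sum_{j=N}^{n-1}\beta_j=E\Big[Z\sum_{j=N}^{n-1}a_jI(a_jZ>1)\Big]\le Y(t_n).$$

Hence $u_j\le L_n$ for $N\le j\le n$, and so $0\le u_n\le L_n-t_ng(L_n)$. It follows that

$$t_n\le\frac{L_n}{g(L_n)}\le\int_{L_n}^{2L_n}\frac{dv}{g(v)}\le\theta(2L_n),$$

that is, $\rho(t_n)\le2u_N+2Y(t_n)$. The $t_n$ increase to infinity with bounded gaps, $\rho$ is increasing, and $Y$ is Lipschitz. Therefore

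$$\rho(t)\le C+2Y(t)\qquad(0\le t\le\infty),\tag{26}$$

the values at $\infty$ being limits.

Let $\pi$ be the finite measure on $(1,\infty]$ with $\pi(t,\infty]=\varphi'(t)$ for $t\ge1$. For $y\ge0$,

$$\int\min(t,y)\,\pi(dt)=\int_0^y\varphi'(\max(v,1))\,dv\le\varphi(y).$$

Integrating (26) against $\pi$ gives

$$\int_{\rho(1)}^\infty\varphi'(\theta(u))\,du\le\int\rho\,d\pi\le C+2EZ\varphi(A(Z))<\infty.$$

This contradicts the divergence of (12). The assertion under (7) follows from $A(z)\le C(1+\log^+z)$ and the subadditivity of $\varphi$.

(ii) Now put $t_n=a_1+\dots+a_{n-1}$, $v_n=\rho(t_n)$ and $\gamma_n=2g(v_n)$. Choose $N\ge2$ with $v_N\ge\ell$ and $a_N\gamma_N<1$. For $n\ge N$ the $\gamma_n$ are nonincreasing and tend to zero. Define $Z$ by

$$P(Z=1/a_{n+1})=a_{n+1}(\gamma_n-\gamma_{n+1})\qquad(n\ge N),$$

with the remaining mass at zero. Then $EZ=\gamma_N$, so (6) holds by (7). Moreover $\beta_n=a_n\gamma_n$ for $n\ge N$. Since $a_n=\int_{v_n}^{v_{n+1}}dv/g(v)$,

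$$v_{n+1}-v_n\le a_ng(v_n)=\beta_n-a_ng(v_n).$$

Take $\zeta$ from (24). By Lemma 4 and the proof of Theorem 2, the process (10) with large $x_1$ fails with positive probability to tend to zero.

It remains to check the moment, and since $|\zeta|\le Z$ we may do so for $Z$. We have $A(1/a_{n+1})=t_{n+1}$, whence

$$EZ\varphi(A(Z))=\gamma_N\varphi(t_{N+1})+\sum_{n>N}\gamma_n\big(\varphi(t_{n+1})-\varphi(t_n)\big).$$

By concavity and $a_n<a_{n-1}$, we have $\varphi(t_{n+1})-\varphi(t_n)\le\varphi(t_n)-\varphi(t_{n-1})$. Also $\gamma_n\le2g(\rho(t))$ on $[t_{n-1},t_n]$. So the sum is at most $2\int_{t_N}^\infty\varphi'(t)g(\rho(t))\,dt$, which is finite by (25). ∎

PROOF OF COROLLARY 1. (i) Here $\tau(r)$ is of exact order $r^{1-q}$. With $\varphi(t)=t^\lambda$, the integral (12) diverges if and only if $(1-q)(1-\lambda)+s\le1$, that is, $\lambda\ge\alpha$. Apply Theorem 3.

(ii) The weighted inequality of arithmetic and geometric means shows that

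$$c_*=\min_{y>0}\ y^{-\alpha}\Big(\frac y{1-q}+\kappa\Big).\tag{27}$$

Let $\Psi(u)=(1+\Lambda^{-1}(u))^{1-q}$. Then $\Psi'=(1-q)\Psi^\alpha$, the function $\log\Psi$ is Lipschitz, and $g\sim\kappa\Psi^{-\alpha}$ at infinity.

Suppose that $T(n)\le\vartheta c_*(\log n)^{-\alpha}$ for large $n$, where $0<\vartheta<1$, and that a solution $u_n$ of (9) tends to $\infty$. Put $w_n=\Psi(u_n)$. Since $u_{n+1}-u_n\to0$, the mean value theorem gives

$$w_{n+1}-w_n=(1+o(1))\,\frac{1-q}n\,\big(T(n)w_n^\alpha-\kappa+o(1)\big).$$

By (27) with $y=w_n/\log n$, there are $\vartheta'\in(0,1)$ and $\kappa'>0$ such that, for large $n$,

$$w_{n+1}-w_n\le\frac1n\Big(\frac{\vartheta'w_n}{\log n}-\kappa'\Big).$$

Dropping $\kappa'$ shows that $w_n=O((\log n)^{\vartheta'})$. The right side is then eventually at most $-\kappa'/(2n)$, which is impossible because $w_n\ge1$. By Lemma 4 and Theorem 1, convergence is assured.

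Suppose instead that $T(n)\ge c(\log n)^{-\alpha}$ for large $n$, where $c>c_*$. Let $y$ attain the minimum in (27), and put $v_n=\Psi^{-1}(y\log n)$. As $\Psi$ is convex, for large $n$ we have

$$v_{n+1}-v_n\le\frac{y/(1-q)}{n(y\log n)^\alpha},\qquad\frac{T(n)-g(v_n)}n\ge\frac{cy^\alpha-\kappa+o(1)}{n(y\log n)^\alpha}.$$

Since $cy^\alpha-\kappa>y/(1-q)$, condition (iii) of Lemma 4 holds, and convergence is not assured.

(iii) Put $\gamma=1-q$ and $B_n=\sum_{k<n}\beta_k$. Then

$$B_n=E\Big[Z\sum_{k<\min(n,Z)}\frac1k\Big]=E[Z\log^+\min(Z,n)]+O(1).$$

On $[\ell,\infty)$ the function $g(u)$ lies between two positive multiples of $e^{-\gamma u}$. For a solution of (9), put $y_n=e^{\gamma(u_n-B_n)}$. If $n$ is large and $u_n\ge\ell$, then $y_{n+1}=y_ne^{-\gamma g(u_n)/n}$. Hence

$$C^{-1}n^{-1}e^{-\gamma B_n}\le y_n-y_{n+1}\le Cn^{-1}e^{-\gamma B_n},$$

with $C$ independent of the solution.

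If a solution stays in $[\ell,\infty)$, the left inequality shows that the series in (13) converges. Conversely, if the series converges, take $N$ large and choose $u_N$ such that $y_N\ge e^{\gamma\ell}+C\sum n^{-1}e^{-\gamma B_n}$. By induction, $y_n\ge e^{\gamma\ell}$ and $u_n\ge\ell$ for all $n\ge N$. Thus (13) is equivalent to (19c). Conditions (19a) and (19b) hold, so Theorem 1 completes the proof. ∎

PROOF OF COROLLARY 2. For the convergence statements it is enough, by symmetry, to show that $U_n=\Lambda(x_n^+)\to0$. Put

$$g_n(u)=\inf\Big\{\frac{M_n(x)^+}{1+x}:\ \min(u,1)\le\Lambda(x)\le\max(u,2)\Big\}.$$

These functions are uniformly bounded and unimodal, and $\sum a_ng_n(u)=\infty$ for $u>0$ by (16b).

Every nonnegative profile with $\sum f_n(u)=\infty$ for all $u>0$ is stable. Indeed, (19a) and (19b) are immediate, and a solution that stayed in $[\ell,\infty)$ would decrease by at least $f_n(u_N)$ at step $n$.

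Under (18), we have (14) and $\sum\beta_n<\infty$. By (16a) and (23), condition (15) holds with $f_n=a_ng_n$, and Theorem 4 applies.

Under (6) and (17), let $D_j\ge1$ and $\varepsilon_j$ correspond to $r=\Lambda^{-1}(1/j)$. We may take $\varepsilon_j$ nonincreasing in $j$. Use $t=D_j\sigma_n$ in (17), and note that $E_n[|\eta_n|;1<|\eta_n|\le D_j]\le D_jP(a_nZ>1)$. For large $n$ this gives

$$d_n\ge\varepsilon_ja_ng_n(U_n)-D_jP(a_nZ>1)\qquad\text{when }U_n\ge1/j.$$

The last term is summable in $n$ by (6). So (15) holds for the stable profile $f_n(u)=\varepsilon_{\lceil1/u\rceil}a_ng_n(u)$, with $f_n(0)=0$, and Theorem 4 applies again.

It remains to show that (18) is necessary. If (6) holds and $\sum\beta_n=\infty$, apply Theorem 1 with the constant functions $g_n=T(1/a_n)$. The profile is identically zero, so it is not stable. The process constructed in the proof of that theorem satisfies (16).

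If (6) fails, let the $\xi_n$ be i.i.d. and symmetric, with $|\xi_n|$ distributed as $Z$. By the three series theorem and Lévy's equivalence theorem, $\sum a_n\xi_n$ is not Cauchy in probability. So there are $\varepsilon>0$ and disjoint finite intervals of indices $J_k$ with

$$P\Big(\Big|\sum_{n\in J_k}a_n\xi_n\Big|>\varepsilon\Big)>\varepsilon .$$

Passing to a subsequence, we may assume that the gains outside these intervals have infinite sum. Set $M_n=0$ on the intervals and $M_n(x)=x$ elsewhere. Then (5) and (16) hold. By the second Borel–Cantelli lemma, $x_n$ is almost surely not a Cauchy sequence. ∎

## 5. Remarks on sharpness

Section 5 of [5] considers a density equal to $c(t\log t)^{-2}$ for large $t$, which just fails the $L\log L$ condition. If $Z$ has this density, then $T(z)=c/\log z$ for large $z$. In the setting of Corollary 1(iii), the terms of (13) are of exact order $n^{-1}(\log n)^{-c(1-q)}$. Convergence is therefore assured if and only if

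$$c(1-q)\le1.$$

Multiplying the errors by a constant can thus destroy convergence, so no moment condition of the kind in Theorem 3 is equivalent to the criterion of Theorem 1.

The assumption $\mu/\sigma\to0$ in Theorem 3(ii) is needed. If $g$ has a positive limit at infinity and $\sum a_n=\infty$, no solution of (9) tends to infinity. By Lemma 4 and Theorem 1, condition (6) alone then assures convergence.

Condition (6) is automatic under (7), and it is necessary in another common case. If $\sum P(a_nZ>1)=\infty$, symmetric i.i.d. errors with $|\xi_n|$ distributed as $Z$ have $|a_n\xi_n|>1$ infinitely often, which rules out convergence. For $a_n=n^{-k}$ with $1/2<k\le1$, both (6) and $\sum P(a_nZ>1)<\infty$ are equivalent to $EZ^{1/k}<\infty$. For these gains, then, convergence is assured if and only if $EZ^{1/k}<\infty$ and the profile $a_ng_n-\beta_n$ is stable.

Theorem 1 is exact for the class of admissible processes, and Theorem 2 is exact for a single process. We do not obtain an exact criterion for a single process when $|m|/\sigma$ oscillates at infinity, nor for gains that are not square summable.
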